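\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\optS}{\widetilde{S}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the $\otil(\sqrt{nT})$ Regret Bound for Pandora's Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning to search $n$ Pandora's boxes over $T$ rounds when only opened boxes reveal their rewards. \citet{liu2025} proved that an optimistic version of Weitzman's policy has regret $\otil(\sqrt{nT})$, which is optimal up to logarithmic factors. We give a short proof of their theorem, for the same algorithm and with the same logarithmic factors. The proof views the policy played in each round as an exactly optimal policy for the true distributions with slightly different costs. Such a policy spends at most $2$ in expectation, so a relative error of $\lambda$ in all the costs contributes at most $2\lambda$ to the regret, whatever the number of boxes. The only result we use without proof is Bernstein's inequality for a coin.
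\end{abstract}

\section{Introduction}

The Pandora's Box problem of \citet{weitzman1979} is the basic model of search with costly information. Each of $n$ boxes hides an independent random reward, which a searcher can see by paying that box's cost. She opens boxes one after another and keeps the best reward found. When the distributions are known, the optimal policy is described by one threshold per box.

When the distributions are unknown, they can be learned over $T$ repetitions from the rewards of the opened boxes, a model known as semi-bandit feedback. \citet{gatmiry2024} proved a regret lower bound of $\Omega(\sqrt{nT})$. \citet{agarwal2024} obtained the upper bound $\otil(Un\sqrt{T})$, where $U$ is the range of the utility and may be of order $n$. \citet{liu2025} closed the gap with a bound of $\otil(\sqrt{nT})$. General frameworks developed since then give $\otil(U\sqrt{nT})$ for this problem \citep{hu2026,zhuo2026,harada2026}, so they do not recover that theorem.

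The proof of \citet{liu2025} compares the utility of one policy under two product distributions, the optimistic one and the true one. It invokes the monotonicity of the optimal value \citep{guo2021} and exchanges the distributions one box at a time. It then establishes a Lipschitz property and a finer derivative bound for a conditional utility, and splits each error term into two ranges, each with its own telescoping sum. It also needs a Bernstein-type bound that is uniform over the whole distribution function. We show that none of these steps is necessary. Our contributions are listed below, and Appendix~\ref{app:related} gives a fuller comparison with earlier work.

\begin{itemize}
\item We prove the main theorem of \citet{liu2025}, with explicit constants, from two elementary lemmas (Theorem~\ref{thm:main}). The algorithm is unchanged, and the rewards may have arbitrary distributions on $[0,1]$.
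\item A few more lines give the high-probability version of the bound and its counterpart for the Prophet Inequality problem (Appendix~\ref{app:ext}).
\end{itemize}

\paragraph{Technical Overview.} We keep the true distributions fixed and let the costs absorb the estimation error.

\paragraph{Technique 1: Implied Costs.} Every threshold vector is optimal for the true distributions under some cost vector $c'$. This observation is due to \citet{atsidakou2024}, who deduce that the regret of a round is at most $\|c-c'\|_1$, where $c$ is the real cost vector. We keep track of the probability $Q_i$ that box $i$ is opened. If $c'\le c$, the regret is at most $\sum_i Q_i(c_i-c'_i)$, while $\sum_i Q_ic'_i\le 2$. Both facts follow from the proof of Weitzman's theorem given by \citet{kleinberg2016}, which we include.

\paragraph{Technique 2: Relative Error.} After $m_i$ samples of box $i$, Bernstein's inequality essentially gives $0\le c_i-c'_i\le\lambda c'_i+\otil(1/(\lambda m_i))$ for small $\lambda>0$. The first term adds at most $2\lambda$ to the regret of each round. The second is paid only when box $i$ is opened, so it forms a harmonic sum. The total is $2\lambda T+\otil(n/\lambda)$. Since $c_i-c'_i$ is an integral of errors in tail probabilities, concentration at each fixed reward level is enough.

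\section{Preliminaries}

\paragraph{Online Pandora's Box.} Box $i\in[n]$ has a known cost $c_i\in[0,1]$ and an unknown reward distribution $D_i$ on $[0,1]$. In each of $T$ rounds a fresh reward vector $v$ is drawn from $D=D_1\times\dots\times D_n$. The learner adaptively opens a nonempty set of boxes and sees only their rewards. She earns the largest of these rewards and pays the costs of the opened boxes.

\paragraph{Threshold Policies.} The policy with thresholds $\sigma\in\mathbb{R}^n$ sorts the boxes by decreasing threshold, breaking ties by a fixed rule, and opens the first. It continues in this order until no box remains or the best reward seen is at least the next threshold. Let $W(\sigma;v)$ be the set it opens, and define
\[
R(\sigma;D)=\E_{v\sim D}\Big[\max_{i\in W(\sigma;v)}v_i-\sum_{i\in W(\sigma;v)}c_i\Big],
\qquad
Q_i(\sigma)=\P_{v\sim D}\big(i\in W(\sigma;v)\big).
\]
The event $\{i\in W(\sigma;v)\}$ is determined by the boxes that precede $i$, so it is independent of $v_i$.

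\paragraph{Optimal Policy and Regret.} Write $(x)_+=\max\{x,0\}$. Weitzman's optimal policy uses thresholds $\sigma_D$ satisfying $\E_{v_i\sim D_i}[(v_i-\sigma_{D,i})_+]=c_i$. A learner who plays thresholds $\sigma_t$ in round $t$ has regret
\[
\Reg_T=\E\Big[\sum_{t=1}^T r_t\Big],\qquad\text{where } r_t=R(\sigma_D;D)-R(\sigma_t;D).
\]
We write $S_i(z)=\P_{v_i\sim D_i}(v_i>z)$ for the tail of $D_i$, and recall the tail formula
\begin{equation}\label{eq:tail}
\E[(X-s)_+]=\int_s^\infty\P(X>z)\,dz .
\end{equation}

\section{\texorpdfstring{$\otil(\sqrt{nT})$}{Near-Optimal} Regret Bound for Pandora's Box}

We recall the algorithm and state its guarantee in Section~\ref{sec:alg}. Section~\ref{sec:analysis} contains the entire proof.

\subsection{Algorithm and Main Result}\label{sec:alg}

Fix $\delta\in(0,1)$ and let $L=4\log(2nT^2/\delta)$. For an empirical frequency $q$ based on $m$ samples, define the optimistic estimate
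\[
\phi_m(q)=\min\bigg\{1,\;q+\sqrt{\frac{2q(1-q)L}{m}}+\frac{L}{m}\bigg\}.
\]
Let $m_{t,i}$ be the number of samples of box $i$ available at the start of round $t$, and let $\widehat S_{t,i}(z)$ be the fraction of them that exceed $z$. The optimistic tail of box $i$ is
\begin{equation}\label{eq:opt}
\optS_{t,i}(z)=
\begin{cases}
1,& z<0,\\
\phi_{m_{t,i}}\big(\widehat S_{t,i}(z)\big),& 0\le z<1,\\
0,& z\ge1.
\end{cases}
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Optimistic threshold algorithm \citep{liu2025}}\label{alg:main}
\textbf{Input}: $\delta\in(0,1)$ and $T$.\;
\textbf{Initialize}: take one sample from every box, so that $m_{1,i}=1$.\;
\For{$t=1,\dots,T$}{
For each $i$, choose $\sigma_{t,i}$ with $\int_{\sigma_{t,i}}^\infty\optS_{t,i}(z)\,dz=c_i$.\;
Play the threshold policy $\sigma_t$ and add each observed reward to the samples of its box.\;
}
\end{algorithm}

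\citet{liu2025} define $\sigma_t$ as the Weitzman thresholds of the distributions with CDFs $1-\optS_{t,i}$, which by \eqref{eq:tail} is the same rule. The integral $\int_s^\infty\optS_{t,i}$ is continuous in $s$, exceeds $1$ for $s<-1$, and vanishes at $s=1$. Hence $\sigma_{t,i}$ exists and is at least $-1$.

\begin{theorem}[\citealp{liu2025}; with explicit constants]\label{thm:main}
Let $H=1+\log T$. On every instance, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le 5\sqrt{nTLH}+4nLH+\delta .
\]
In particular, $\delta=1/T$ gives $\Reg_T=\otil(\sqrt{nT}+n)$, which is $\otil(\sqrt{nT})$ for $T\ge n$.
\end{theorem}

\begin{remark}[\textbf{The additive term}]
The original proof also arrives at $\order(\sqrt{nTLH}+nLH)$, and a term of order $n$ is unavoidable for this algorithm. If all rewards are $0$ and all costs are $1/2$, then in round $1$ every threshold is $1/2$, every box is opened, and $r_1=(n-1)/2$. As in \citet{liu2025}, $\Reg_T$ does not include the initialization, which would add at most $n$.
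\end{remark}

\subsection{Analysis}\label{sec:analysis}

The first lemma contains everything we need about Pandora's Box.

\begin{lemma}[\textbf{Implied costs}]\label{lem:cost}
Let $\sigma\in[-1,\infty)^n$, and define its implied costs by $c'_i=\E_{v_i\sim D_i}[(v_i-\sigma_i)_+]$. Then
\begin{enumerate}
\item[(a)] $R(\sigma_D;D)-R(\sigma;D)\le\sum_{i=1}^n\big(Q_i(\sigma)-Q_i(\sigma_D)\big)(c_i-c'_i)$;
\item[(b)] $\sum_{i=1}^n Q_i(\sigma)\,c'_i\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the argument of \citet{kleinberg2016}. Fix $v$. For a nonempty set $A\subseteq[n]$, let
\[
u(A)=\max_{i\in A}v_i-\sum_{i\in A}(v_i-\sigma_i)_+ .
\]
We claim that $W(\sigma;v)$ maximizes $u$. If $j$ is a best box of $A$, then $u(A)\le v_j-(v_j-\sigma_j)_+=\min\{v_j,\sigma_j\}$. It therefore suffices to show that $u(W(\sigma;v))\ge\min\{v_j,\sigma_j\}$ for every $j\in[n]$.

Number the boxes in the order used by $\sigma$, so that $W(\sigma;v)=\{1,\dots,k\}$, and let $M=\max_{i\le k}v_i$. The policy reached box $k$, so $v_i<\sigma_k\le\sigma_i$ for all $i<k$. Consequently
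\begin{equation}\label{eq:last}
\sum_{i\in W(\sigma;v)}(v_i-\sigma_i)_+=(v_k-\sigma_k)_+=(M-\sigma_k)_+ ,
\end{equation}
and $u(W(\sigma;v))=\min\{M,\sigma_k\}$. This is at least $v_j$ for $j<k$, and it is at least $\min\{v_k,\sigma_k\}$. It is also at least $\sigma_j$ for $j>k$, because the policy stopped with $M\ge\sigma_{k+1}$. The claim follows.

For any thresholds $\tau$, the event $\{i\in W(\tau;v)\}$ is independent of $v_i$. Hence
\[
\E\Big[\sum_{i\in W(\tau;v)}(v_i-\sigma_i)_+\Big]=\sum_i Q_i(\tau)c'_i,
\qquad
\E\big[u(W(\tau;v))\big]=R(\tau;D)+\sum_i Q_i(\tau)(c_i-c'_i).
\]
By the claim, the second expectation is at least as large at $\tau=\sigma$ as at $\tau=\sigma_D$, which is (a). The first identity at $\tau=\sigma$ gives (b), since \eqref{eq:last} is at most $2$.
\end{proof}

The second lemma concerns a single coin. We use Bernstein's inequality \citep[Chapter~2]{boucheron2013}: if $q$ is the mean of $m$ independent Bernoulli$(p)$ variables and $x>0$, then with probability at least $1-2e^{-x}$,
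\begin{equation}\label{eq:bernstein}
|q-p|\le\sqrt{\frac{2p(1-p)x}{m}}+\frac{2x}{3m}.
\end{equation}

\begin{lemma}[\textbf{Relative error}]\label{lem:coin}
Let $q$ be as above and let $\lambda>0$. With probability at least $1-\delta/(nT^2)$,
\begin{equation}\label{eq:coin}
0\le\phi_m(q)-p\le\lambda p+\Big(\frac3\lambda+4\Big)\frac Lm .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eps=L/m$, $w=p(1-p)$, $\widehat w=q(1-q)$ and $b=\sqrt{2\widehat w\eps}+\eps$, so that $\phi_m(q)=\min\{1,q+b\}$. By \eqref{eq:bernstein} with $x=L/4$ and the AM--GM inequality, with the stated probability
\[
|\widehat w-w|\le|q-p|\le\sqrt{w\eps/2}+\eps/6\le(w+\eps)/2 .
\]
Thus $w\le2\widehat w+\eps$ and $2\widehat w\le3w+\eps$. The first of these gives $|q-p|\le\sqrt{\widehat w\eps}+\eps/\sqrt2+\eps/6\le b$, and the second gives $b\le\sqrt{3p\eps}+2\eps$. Therefore
\[
0\le\phi_m(q)-p\le2b\le2\sqrt{3p\eps}+4\eps\le\lambda p+(3/\lambda+4)\eps. \qedhere
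\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda>0$ and put $K=(3/\lambda+4)L$. The decision to open a box is made before its reward is seen. We may therefore draw an i.i.d.\ sequence from each $D_i$ in advance, and reveal its next term whenever box $i$ is opened.

Call $z\in[0,1)$ \emph{bad} for box $i$ if \eqref{eq:coin} fails for some $m\in[T]$, where $p=S_i(z)$ and $q$ is the fraction of the first $m$ terms of that sequence that exceed $z$. Let $\beta_i$ be the Lebesgue measure of the bad set. By Lemma~\ref{lem:coin} and a union bound over $m$, each fixed $z$ is bad with probability at most $\delta/(nT)$. Fubini's theorem gives $\E[\beta_i]\le\delta/(nT)$.

\medskip\noindent\textbf{One round.}
Let $Q_{t,i}=Q_i(\sigma_t)$, let $c'_{t,i}$ be the implied costs of $\sigma_t$, and let $J_{t,i}=[\sigma_{t,i},\infty)\cap[0,1)$. The functions $\optS_{t,i}$ and $S_i$ agree outside $[0,1)$, so the choice of $\sigma_{t,i}$ and \eqref{eq:tail} give
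\[
c_i-c'_{t,i}=\int_{J_{t,i}}\big(\optS_{t,i}(z)-S_i(z)\big)\,dz,
\qquad
\int_{J_{t,i}}S_i(z)\,dz\le c'_{t,i}.
\]
By Lemma~\ref{lem:cost}(a),
\[
r_t\le\sum_{i=1}^n\int_{J_{t,i}}\big(Q_{t,i}-Q_i(\sigma_D)\big)\big(\optS_{t,i}(z)-S_i(z)\big)\,dz .
\]
The integrand never exceeds $1$. If $z$ is not bad, then \eqref{eq:coin} applies with $m=m_{t,i}\le T$, so the second factor is nonnegative and the integrand is at most $Q_{t,i}(\lambda S_i(z)+K/m_{t,i})$. Integrating and using Lemma~\ref{lem:cost}(b), we get
\begin{equation}\label{eq:round}
r_t\le\sum_{i=1}^n\Big(\lambda Q_{t,i}c'_{t,i}+\frac{KQ_{t,i}}{m_{t,i}}+\beta_i\Big)
\le2\lambda+K\sum_{i=1}^n\frac{Q_{t,i}}{m_{t,i}}+\sum_{i=1}^n\beta_i .
\end{equation}

\noindent\textbf{All rounds.}
Let $I_{t,i}$ indicate that box $i$ is opened in round $t$. Given the observations before round $t$, the count $m_{t,i}$ is fixed and $I_{t,i}$ has mean $Q_{t,i}$. The count increases by one at each opening, so
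\[
\E\Big[\sum_{t=1}^T\frac{Q_{t,i}}{m_{t,i}}\Big]=\E\Big[\sum_{t=1}^T\frac{I_{t,i}}{m_{t,i}}\Big]\le\sum_{m=1}^T\frac1m\le H .
\]
Summing \eqref{eq:round} over $t$ and taking expectations yields $\Reg_T\le2\lambda T+(3/\lambda+4)nLH+\delta$. Take $\lambda=\sqrt{nLH/T}$.
\end{proof}

\section{Conclusion and Future Work}

When estimation error is measured in implied costs, the $\otil(\sqrt{nT})$ regret bound follows from the optimality argument for Weitzman's policy, Bernstein's inequality and a harmonic sum. We leave two questions.
\begin{enumerate}
\item \textbf{Logarithmic factors.} The leading term of Theorem~\ref{thm:main} exceeds the lower bound by a factor of order $\sqrt{LH}$. Can a different bonus achieve $\order(\sqrt{nT})$?
\item \textbf{Contextual rewards.} We have not treated the contextual linear model, for which \citet{liu2025} prove regret $\otil(nd\sqrt T)$ in dimension $d$. Lemma~\ref{lem:cost} concerns a single round, so it holds there too. Can part (b) be used to reduce the dependence on $n$?
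\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2024)]{agarwal2024}
A.~Agarwal, R.~Ghuge, and V.~Nagarajan. Semi-bandit learning for monotone stochastic optimization. In \emph{FOCS}, 2024. Extended version with Z.~Zhuo, arXiv:2312.15427.

\bibitem[Atsidakou et~al.(2024)]{atsidakou2024}
A.~Atsidakou, C.~Caramanis, E.~Gergatsouli, O.~Papadigenopoulos, and C.~Tzamos. Contextual Pandora's box. In \emph{AAAI}, 2024. arXiv:2205.13114.

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y.~Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Belloni et~al.(2026)]{belloni2026}
A.~Belloni, Y.~Chen, and Y.~Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

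\bibitem[Gatmiry et~al.(2024)]{gatmiry2024}
K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang. Bandit algorithms for prophet inequality and Pandora's box. In \emph{SODA}, 2024.

\bibitem[Guo et~al.(2019)]{guo2019}
C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \emph{STOC}, 2019.

\bibitem[Guo et~al.(2021)]{guo2021}
C.~Guo, Z.~Huang, Z.~G.~Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021.

\bibitem[Harada et~al.(2026)]{harada2026}
T.~Harada, Y.~Kawase, and H.~Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

\bibitem[Hu and Ghuge(2026)]{hu2026}
T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

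\bibitem[Kleinberg et~al.(2016)]{kleinberg2016}
R.~Kleinberg, B.~Waggoner, and E.~G.~Weyl. Descending price optimally coordinates search. In \emph{EC}, 2016.

\bibitem[Liu et~al.(2025)]{liu2025}
J.~Liu, Z.~Chen, K.~Wang, H.~Luo, and L.~J.~Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. In \emph{NeurIPS}, 2025.

\bibitem[Wang(2026)]{wang2026}
K.~Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.

\bibitem[Weitzman(1979)]{weitzman1979}
M.~L.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3):641--654, 1979.

\bibitem[Zhuo and Nagarajan(2026)]{zhuo2026}
Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The algorithm and the theorem belong to \citet{liu2025}, and the Bernstein-type shift in \eqref{eq:opt} goes back to \citet{guo2019}. Our proof keeps the central insight of \citet{liu2025}, that a variance-sensitive bonus helps because a large reward ends the search. In their analysis this appears as telescoping sums of products of CDFs, and in ours as \eqref{eq:last}. Lemma~\ref{lem:coin} is a routine empirical Bernstein computation, of the kind found in their paper and in \citet{audibert2009}. Charging the error of a box only to the rounds in which it is opened follows \citet{agarwal2024}.

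\citet{hu2026} and \citet{zhuo2026} prove $\sqrt{nT}$-type bounds for classes of monotone stochastic problems, the latter through a chain rule for Hellinger distance. \citet{harada2026} go beyond monotonicity with a variance analysis of optimistic dynamic programming. These results are much more general than ours. For Pandora's Box their bounds carry the range factor $1+\sum_ic_i$, which Theorem~\ref{thm:main} does not.

\paragraph{Discussion of \citet{atsidakou2024}.} Their work is the closest in technique. Our implied costs are their \emph{approximate costs}, and their Proposition~3.2, stated for the minimization version of the problem, bounds the regret of a round by $\|c-c'\|_1$. Lemma~\ref{lem:cost}(a) refines this by retaining the opening probabilities. The unweighted bound charges a box even when it is not opened and yields no new sample. The weights remove that charge, and part (b) then controls the sum over boxes.

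\citet{belloni2026} also charge only the opened boxes. They bound the regret of optimistic thresholds by the errors in the thresholds themselves, which they estimate under a local curvature assumption. Errors in implied costs can be estimated without such an assumption.

\section{Two Further Consequences}\label{app:ext}

Both results below are counterparts of results in \citet{liu2025}. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{High-Probability Regret Bound}

Let $H'=2H+2\log(n/\delta)$. We show that, with probability at least $1-2\delta$,
\[
\sum_{t=1}^Tr_t\le5\sqrt{nTLH'}+4nLH'+1 .
\]
Take $\lambda=\sqrt{nLH'/T}$ in \eqref{eq:round}, which holds on every sample path. By Markov's inequality, $T\sum_i\beta_i\le1$ with probability at least $1-\delta$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-I_{t,i}/m_{t,i}}$ given the earlier observations is at most $e^{-Q_{t,i}/(2m_{t,i})}$. Hence $\exp\big(\sum_t(Q_{t,i}/2-I_{t,i})/m_{t,i}\big)$ has mean at most $1$. We always have $\sum_tI_{t,i}/m_{t,i}\le H$, so Markov's inequality and a union bound give $\sum_tQ_{t,i}/m_{t,i}\le H'$ for all $i$ with probability at least $1-\delta$. On the intersection of the two events, summing \eqref{eq:round} over $t$ proves the bound.

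\subsection{Regret Bound for Prophet Inequality}

Here the boxes are opened for free in the order $1,\dots,n$, and the learner earns the reward of the box at which she stops. Regret is measured against the optimal stopping rule for $D$. Backward induction on the optimistic tails \eqref{eq:opt} gives
\[
\sigma_{t,n}=0,\qquad\sigma_{t,i-1}=\sigma_{t,i}+c_{t,i},\qquad\text{where } c_{t,i}=\int_{\sigma_{t,i}}^\infty\optS_{t,i}(z)\,dz .
\]
Thus $\sigma_{t,i}$ is the optimistic value of the boxes after $i$. The learner stops at the first $i$ with $v_i\ge\sigma_{t,i}$. For every $k\in[n]$,
\[
v_k-\sum_{i\le k}(v_i-\sigma_{t,i})_+\le\sigma_{t,k}=\sigma_{t,0}-\sum_{i\le k}c_{t,i},
\]
with equality at the learner's stopping index.

Let $c'_{t,i}=\E_{v_i\sim D_i}[(v_i-\sigma_{t,i})_+]$ and take expectations over $v$. A stopping rule with opening probabilities $Q_i$ earns at most $\sigma_{t,0}-\sum_iQ_i(c_{t,i}-c'_{t,i})$, with equality for the learner. This gives the inequality of Lemma~\ref{lem:cost}(a), with $c_{t,i}$ in place of $c_i$. Part (b) holds because only the last box opened by the learner can exceed its threshold. The proof of Theorem~\ref{thm:main} never uses that the costs are the same in every round, so it yields the same bound here. For this problem, \citet{wang2026} has since obtained regret $\otil(\sqrt T)$, with only logarithmic dependence on $n$.

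\end{document}
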